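# Past the Kurtosis Floor in Unlabeled Projection Pursuit: A Sharp Recovery Law for the Degenerate Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension $p$ reaches the sample size $n$, minimum-kurtosis projection pursuit degenerates: every labeling of the sample is produced by some global minimizer. We ask whether the true labeling is the one produced by the minimizer of largest projected variance. For two-component Gaussian mixtures with arbitrary latent covariance of bounded rank, we find the sharp threshold for every $p\ge n$. An explicit signal-to-noise ratio must exceed $\theta\log n$, and a second explicit condition decides whether a nuisance direction wins instead. The constant $\theta$ has the familiar value $2$ when $p-n\gg\log n$. It falls continuously to $1/2$ across the window $p-n\asymp\log n$, where the smallest eigenvalues of the Gram matrix control it. For bounded $p-n$, the recovery probability has a chi-square limit. Appending pure noise can therefore repair the search. Exact recovery needs separation of order at least $2^n$ at $p=n-1$, and of order $\sqrt{n\log n}$ at $p=n$. For spherical components and $p\gg n$, the degenerate search attains the information-theoretic threshold.

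## 1 Introduction

Minimum-kurtosis projection pursuit looks for clusters by finding a projection that is close to two-valued. Grozavescu and Girolami (2026) study the effect of adding coordinates that contain only Gaussian noise. The search deteriorates and finally becomes exactly degenerate: the empirical excess kurtosis reaches its floor $-2$ on directions that carry no signal.

The degeneracy makes the minimizer non-unique, but it does not make every minimizer bad. Each direction on the floor piles the sample at two points, and the distance between the piles depends on the labeling. We ask:

> *If the search returns the floor direction with the widest gap, does it find the true clusters? Can more noise coordinates undo the damage done by the first ones?*

We work with whitened observations
$$x_i=s_i\mu+B\xi_i+g_i\in\mathbb R^p,$$
where $s_i=\pm1$ is the label, $B\xi_i$ is low-rank latent variation, and $g_i$ is standard Gaussian noise. Let $\alpha$ be half the Mahalanobis distance between the components. For $B=0$ and $p-n\to\infty$, we show that the widest floor direction labels every point correctly above the curve
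$$\Big(1-\frac np\Big)\frac{\alpha^4}{\alpha^2+p/n}=\theta\Big(\frac{p-n}{\log n}\Big)\log n,$$
and fails to do so below it. The function $\theta$ is explicit and increases from $1/2$ to $2$.

For example, fix $\alpha^2=3\log n$ and append noise coordinates. The search is no better than guessing when $1\le n-p=o(n/\log\log n)$. It makes no error when $4n\le p=o(n\log n)$.

There are three contributions:

- We give the exact-recovery threshold of the degenerate search for every $p\ge n$, including the critical window and the limit law at $p=n$.
- We determine when latent nuisance variation captures the search. For $p=o(n\alpha^2)$ it does not, however large its variance.
- We show that recovery is not monotone in the search dimension. One appended coordinate can lower the required separation from exponential to polynomial.

All results concern exact global optimization. We do not give an efficient algorithm.

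## 2 Setup and selection rule

The labels $s_i$ are uniform on $\{\pm1\}$, $\xi_i\sim\mathcal N(0,I_r)$ and $g_i\sim\mathcal N(0,I_p)$, all independent. The rank $r$ is fixed, while $p$, $\mu$ and $B\in\mathbb R^{p\times r}$ may depend arbitrarily on $n$. This is the whitened model of Grozavescu and Girolami with two equally weighted components of common covariance, centred at the population mean. Write $X$ for the $n\times p$ data matrix, and put
$$\Gamma=BB^\top,\quad \alpha^2=\mu^\top(I+\Gamma)^{-1}\mu,\quad k=p-n,\quad\gamma=p/n,\quad \ell=\log n .$$

**Recoverability reference.** A labeling $\hat s$ achieves *exact recovery* if $\hat s=\pm s$. Its *overlap* is $|\langle\hat s,s\rangle|/n$. The Bayes classifier errs on each point with probability $\Phi(-\alpha)$, so its exact-recovery threshold is $\alpha^2=2\ell$.

**Projection pursuit.** For a unit vector $u$, let
$$\hat m_q(u)=\frac1n\sum_i(u^\top x_i)^q,\qquad \hat\kappa(u)=\frac{\hat m_4(u)}{\hat m_2(u)^2}-3 .$$
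Then $\hat\kappa(u)\ge-2$, with equality exactly when $Xu$ is a nonzero multiple of a sign vector. For $p\ge n$, every sign vector occurs.

**The widest minimizer.** For $p\ge n$, let $\hat u$ maximize $\hat m_2$ among the minimizers of $\hat\kappa$, and set $\hat s=\operatorname{sign}(X\hat u)$. The penalized criterion $\hat\kappa+\eta/\hat m_2$ makes this selection as $\eta\downarrow0$. Equivalently,
$$\hat s\in\arg\min_{\epsilon\in\{\pm1\}^n}\ \min\{|\beta|^2:X\beta=\epsilon\}.\tag{1}$$

**Effective parameters.** With $\Omega=(\mu\mu^\top+\Gamma+\gamma I)^{-1}$, define
$$h=\mu^\top\Omega\mu,\qquad b=B^\top\Omega\mu,\qquad \nu=\|B^\top\Omega B\|,$$
$$\sigma^2=|b|^2+\frac{(1-h)\,n}{k+1},\qquad \Lambda=\frac{h^2}{\sigma^2}.\tag{2}$$
Both $h$ and $\nu$ lie in $[0,1)$. When $\Gamma=0$,
$$\nu=0,\qquad \Lambda=\frac{k+1}{p}\cdot\frac{\alpha^4}{\alpha^2+p/n}.$$

## 3 The search is uninformative just below the degeneracy

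Up to scale, the projected samples that minimize $\hat\kappa$ depend only on $\operatorname{col}(X)$. A subspace of small codimension says little about the labels.

**Proposition 1 (Failure below the degeneracy).** *Let $1\le n-p=o(n)$, and let $\hat s$ be any labeling computed from $\operatorname{col}(X)$.*

1. *If $(n-p)\log(2+\alpha^2)=o(n)$, the overlap tends to $0$ in probability.*
2. *If $(2+2\alpha^2)^{(n-p)/2}=o(2^n)$, the probability of exact recovery tends to $0$.*

This elementary bound is our baseline. From here on, $p\ge n$ and $\hat s$ is given by (1).

## 4 Nuisance directions capture the search at an explicit boundary

The main macroscopic competitor of the true labeling cuts a latent Gaussian direction in half.

**Proposition 2 (Signal versus nuisance).** *Suppose $\Lambda\to\infty$ and fix $\delta_0>0$. The overlap tends to $1$ in probability if*
$$h\ge(1+\delta_0)\,\tfrac2\pi\,\nu.\tag{3}$$
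*It tends to $0$ in probability if $h\le(1-\delta_0)\frac2\pi\nu$.*

Since $\nu<1$ and $h\ge\alpha^2/(\alpha^2+\gamma)$, condition (3) holds for every $\Gamma$ once $p\le n\alpha^2/2$. The leading principal component, in contrast, follows a nuisance direction as soon as that direction has the largest variance.

For one nuisance direction orthogonal to $\mu$, with variance much larger than $\gamma$, the boundary lies at $p=(\pi/2-1)\,n\alpha^2$.

## 5 Exact recovery in every degenerate dimension

For $\rho\in(0,\infty)$ and $f\ge0$, put
$$\varphi_\rho(f)=f-\frac\rho2\log\Big(1+\frac f\rho\Big),\qquad 
\theta(\rho)=\min_{f:\ \varphi_\rho(f)>1}\ \frac{f^2}{8\,(\varphi_\rho(f)-1)}.\tag{4}$$
At the endpoints, set $\varphi_0(f)=f$ and $\varphi_\infty(f)=f/2$. The function $\theta$ is continuous and increasing on $[0,\infty]$, with
$$\theta(0)=\tfrac12,\qquad\theta(1)\approx0.86,\qquad\theta(\infty)=2 .$$

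**Theorem 1 (Recovery law).** *Let $p\ge n$ and assume (3).*

*(a) If $k\to\infty$, then*
$$\Pr(\hat s=\pm s)\to\begin{cases}1&\text{if }\ \liminf\ \Lambda/(\theta(k/\ell)\,\ell)>1,\\[2pt] 0&\text{if }\ \limsup\ \Lambda/(\theta(k/\ell)\,\ell)<1.\end{cases}$$

*(b) If $k$ is fixed, then*
$$\Pr(\hat s=\pm s)=\Pr\Big(\chi^2_{k+1}>\frac{(k+1)\,\ell}{2\Lambda}\Big)+o(1).$$

**Why does the constant change?** Reversing one label changes the squared norm in (1) by a positive quadratic term minus a fluctuating linear term. When $k\gg\ell$, the quadratic term is essentially the same for all points. The maximum of $n$ Gaussian linear terms then gives the constant $2$.

When $k=O(\ell)$, both terms are governed by about $\ell$ of the smallest eigenvalues of $XX^\top$, and they fluctuate together. The function $\varphi_\rho$ is the limit of a log-determinant over those eigenvalues.

## 6 Appending noise repairs the search

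**Corollary 1 (Three regimes).**

*(a) If $p=n$ and $\alpha^2/(n\ell)\to c\in(0,\infty)$, then for any $\Gamma$,*
$$\Pr(\hat s=\pm s)\to\Pr\big(\chi_1^2>1/(2c)\big).$$

*(b) Suppose $\mu$ is an eigenvector of $\Gamma$, $k\gg\ell$, $p=o(n\ell)$, and $(1-n/p)\alpha^2/\ell\to c\in(0,\infty)$. The probability of exact recovery tends to $1$ if $c>2$ and to $0$ if $c<2$, whatever the other eigenvalues of $\Gamma$.*

*(c) If $\Gamma=0$ and $p\gg n$, the threshold is $\alpha^4/(\alpha^2+p/n)=2\ell$.*

Take $\alpha=n$, for instance. At $p=n-1$ the overlap tends to zero by Proposition 1. After one more noise coordinate, Theorem 1 gives exact recovery.

Part (b) covers the controlled model of Grozavescu and Girolami, with isotropic or diagonal latent covariance. For $n\ll p\ll n\ell$, the unrestricted search reaches the Bayes threshold, so knowing the signal subspace cannot lower it. The threshold in (c) is the information-theoretic one of Ndaoud (2022).

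**Corollary 2 (Direction and held-out error).** *Let $\Gamma=0$.*

*(a) If $n\ll p\ll n\alpha^2$ and $\liminf\alpha^2/\ell>2$, the angle between $\pm\hat u$ and $\mu$ tends to $0$ in probability.*

*(b) If $1\ll k\ll\ell$ and $\Lambda/\ell\to c\in(1/2,\infty)$, recovery is exact with probability tending to one, while $\hat u$ misclassifies a fresh observation with probability $n^{-c/2+o_P(1)}$.*

Thus, near the threshold in (b), the search labels all $n$ observed points correctly, although its direction would mislabel about $n^{3/4}$ of $n$ new ones.

## 7 Related work

**High-dimensional projection pursuit.** Peña and Prieto (2001) use kurtosis to identify clusters. Bickel, Kur and Nadler (2018) and Pires and Branco (2024) describe how freely projections can be shaped in high dimension. The exact kurtosis degeneracy and the appended-noise experiment come from Grozavescu and Girolami (2026). Hou and Wentzell (2014) propose regularizing the index for small samples.

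**Data piling.** The selection rule is not new. For given labels, it is the maximal data piling direction of Ahn and Marron (2010). The closest earlier work is Ahn, Lee and Yoon (2012), who cluster by maximizing the piling distance over splits. Their criterion is (1) with an intercept, and they justify it in the high-dimension, low-sample-size limit. It is also the ridgeless limit of discriminative clustering (Bach and Harchaoui, 2007). We know of no earlier sharp threshold for it.

**Exact recovery in mixtures.** Ndaoud (2022) and Chen and Yang (2021) obtain the optimal threshold for spherical components with other estimators. Davis, Díaz and Wang (2021) obtain $\alpha^2=2\ell$ for the least-squares analogue of (1) when $n\gg p\log n$. Their criterion is identically zero for $p\ge n$. Locating a threshold through single-label reversals is standard; see Abbe, Bandeira and Hall (2016). The constant $2/\pi$ for splitting a Gaussian is classical (Hartigan, 1978).

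**Interpolation with labels.** The peak at $p=n$ and the factor $1-n/p$ are known for supervised pseudo-inverse rules (Raudys and Duin, 1998; Hastie et al., 2022). Here the true labeling must also beat exponentially many other interpolated labelings. Corollary 2 shows that the supervised error rate does not by itself determine when it does.

## 8 Discussion and limitations

In the degenerate regime, kurtosis supplies a constraint and projected variance chooses among its solutions. The second step uses the whitened geometry and is not affine invariant. This is how it escapes Proposition 1.

We centre at the population mean. With sample centring, only exactly balanced labelings attain the floor, and we do not treat that variant. We also assume Gaussian noise, two components and bounded latent rank. The boundary $h\sim2\nu/\pi$ and the behavior of gradient descent remain open. Our use of rotation invariance is essential to the proof, so we do not know whether the curve $\theta$ is universal.

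## AI Use Statement

The text and proofs were produced by an AI system. No numerical experiments were run.

# Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and "whp" for probability tending to one. Constants $c,C>0$ do not depend on $n$. Passing to subsequences, we assume that $k/n$ converges in $[0,\infty]$ and that $k/\ell\to\rho\in[0,\infty]$.

Let $W$ be a standard Wishart matrix of dimension $N\sim n$ with $N+k$ degrees of freedom. Put $\langle x,x'\rangle_W=x^\top W^{-1}x'$, with norm $\|x\|_W$. We use three facts. The first two follow from the partition theorems and Bartlett's decomposition (Muirhead, 1982, §3.2).

**(W1)** The compression of $W^{-1}$ to a fixed $j$-dimensional subspace is the inverse of a Wishart matrix with $k+j$ degrees of freedom. Its determinant is distributed as $\prod_{i\le j}1/\chi^2_{k+i}$, with independent factors. For fixed orthonormal $u,u'$,
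$$\|cu+c'u'\|_W^2=\frac{c'^2}{\chi}+\frac{(c-c'\eta/\sqrt\chi)^2}{Y},\tag{5}$$
where $Y=\|u\|_W^{-2}\sim\chi^2_{k+1}$, $\chi\sim\chi^2_{k+2}$ and $\eta\sim\mathcal N(0,1)$ are independent.

**(W2)** For a fixed unit $u$, the ratio $|W^{-1}u|^2/\|u\|_W^4$ is distributed as $1+\chi^2_{N-1}/\chi^2_{k+2}$. Hence $|W^{-1}u|^2=(1+o_P(1))\,p/k^3$ if $k\to\infty$.

**(W3)** $\operatorname{tr}W^{-1}=O_P(n)$. Indeed, for independent $g\sim\mathcal N(0,I/N)$, (W1) gives $\|g\|_W^2=O_P(1)$. Given $W$, the Paley–Zygmund inequality gives $\|g\|_W^2\ge\operatorname{tr}W^{-1}/(2N)$ with probability at least $1/12$.

## A.1 Proposition 1 (failure below the degeneracy)

Put $d=n-p$. After a linear change of coordinates, $E=\operatorname{col}(X)$ is spanned by $w=\alpha s+g$ and $p-1$ further standard Gaussian vectors. Therefore
$$\sin^2\angle(s,E)=\varsigma^2Q,\qquad\varsigma=\sin\angle(s,w),\qquad Q\sim\mathrm{Beta}\big(\tfrac d2,\tfrac{p-1}2\big),$$
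with $Q$ independent of $\varsigma$. For a uniformly random subspace, the same statistic is $\mathrm{Beta}(d/2,p/2)$.

Given $(s,\varsigma)$, the law of $E$ is invariant under orthogonal maps fixing $s$, and the angle determines the orbit. Its density relative to the uniform law is thus
$$\frac{\mathrm B(d/2,p/2)}{\mathrm B(d/2,(p-1)/2)}\ \varsigma^{-d}\ \frac{(1-Q)^{(p-3)/2}}{(1-\varsigma^2Q)^{(p-2)/2}}\ \le\ \varsigma^{-d}(1-Q)^{-1/2}.$$
Whp $Q\le1/2$ and $\varsigma^{-2}\le2+2\alpha^2$. So every event $\mathcal A$ depending on $(s,E)$ satisfies
$$\Pr(\mathcal A)\le o(1)+\sqrt2\,(2+2\alpha^2)^{d/2}\,{\Pr}_0(\mathcal A),$$
where $E$ is independent of $s$ under $\Pr_0$. Under $\Pr_0$, exact recovery has probability $2^{1-n}$, and overlap at least $c$ has probability at most $2e^{-c^2n/2}$. ∎

## A.2 Lemma 1 (separating the signal from the noise)

Multiply row $i$ of $X$ by $s_i$. The true labeling becomes $\mathbf 1$ and the data matrix becomes
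$$Z=AM+G,\qquad A=[\mathbf 1,\Xi],\qquad M=[\mu,B]^\top,$$
with independent standard Gaussian matrices $\Xi$ and $G$. Put $K=(ZZ^\top)^{-1}$. The criterion in (1) is $D(\epsilon)=\epsilon^\top K\epsilon$.

Let $P$ project onto $V=\operatorname{col}(A)$. Put $N=n-r-1$ and
$$O=A(A^\top A)^{-1/2},\qquad S=O^\top ZZ^\top O,\qquad y_x=S^{-1/2}O^\top x,\qquad G_1=(I-P)G .$$
Finally, let
$$H=M\Omega M^\top=\begin{pmatrix}h&b^\top\\ b&H'\end{pmatrix}=I-(I+MM^\top/\gamma)^{-1}.$$
Since $0\preceq H\preceq I$, we have $\|H\|\le h+\nu$ and $|b|^2\le h(1-h)$.

**Lemma 1.** *Given $\Xi$, there are a standard Gaussian map $\zeta:\mathbb R^{r+1}\to V^\perp$ and a Wishart matrix $W$ on $V^\perp$ with $N+k$ degrees of freedom, such that $S,\zeta,W$ are independent and*
$$D(x)=|y_x|^2+\|Tx\|_W^2,\qquad Tx=(I-P)x-\zeta y_x .\tag{6}$$
*Moreover:*

*(i) $D(x)\ge x^\top(G_1G_1^\top)^+x$. For fixed $x$, the right side is distributed as $|(I-P)x|^2/\chi^2_{k+r+2}$.*

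*(ii) Whp $\|S^{-1/2}\|\le2/\sqrt p$, and $p|y_{\mathbf 1}|^2=(1+o_P(1))\,n(1-h)$.*

*(iii) The matrix $\bar K=I-P+pOS^{-1}O^\top$ equals $I-A\hat HA^\top/n$, where*
$$\|\hat H-H\|=O_P(n^{-1/2})\,(h+\nu+\sigma).$$

*Proof.* Given $\Xi$, the matrix $G_1$ is independent of $O^\top Z$. The columns of $U=Z^\top OS^{-1/2}$ are orthonormal. Write $\beta=Uy+\beta'$ with $U^\top\beta'=0$, and set
$$\zeta=G_1U,\qquad W=G_1(I-UU^\top)G_1^\top .$$
The equation $Z\beta=x$ becomes $y=y_x$ and $G_1\beta'=Tx$. Minimizing $|\beta|^2$ gives (6). Keeping only the constraint $G_1\beta=(I-P)x$ gives (i).

Let $R=A^\top A/n=I+O_P(n^{-1/2})$. Then $O^\top Z=\sqrt nR^{1/2}M+O^\top G$. Expanding its Gram matrix gives
$$\bar S^{-1/2}S\bar S^{-1/2}=I+O_P(p^{-1/2}),\qquad\bar S=pI+nR^{1/2}MM^\top R^{1/2}.$$
The cross term has this order because $\|\bar S^{-1/2}\sqrt nR^{1/2}M\|\le1$. We also have the identities
$$p\,\mathbf 1^\top O\bar S^{-1}O^\top\mathbf 1=n\big[(R^{-1}+MM^\top/\gamma)^{-1}\big]_{11},$$
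$$P-pO\bar S^{-1}O^\top=AM(\gamma I+M^\top RM)^{-1}M^\top A^\top/n .$$
Replacing $R$ by $I$ changes each inverse by a factor $1+O_P(n^{-1/2})$ in the positive semidefinite order. This proves (ii), and gives $\|\hat H-H\|=O_P(n^{-1/2})(\|H\|+\gamma^{-1/2})$. Considering $h\ge1/2$ and $h<1/2$ separately shows $\gamma^{-1/2}\le2(h+\sigma)$. ∎

From now on, put
$$a=T\mathbf 1=-\zeta y_{\mathbf 1},\qquad\hat a=a/|a|,\qquad Y=\|\hat a\|_W^{-2}\sim\chi^2_{k+1}.$$
The direction $\hat a$ is uniform in $V^\perp$, and $|a|^2/|y_{\mathbf 1}|^2\sim\chi^2_N$. Thus
$$D(\mathbf 1)=|y_{\mathbf 1}|^2+|a|^2/Y=(1+o_P(1))\,n(1-h)/Y .\tag{7}$$

## A.3 Proposition 2 (signal versus nuisance)

**Step 1: correlations of sign vectors.** Put $\bar\epsilon=\langle\epsilon,\mathbf 1\rangle/n$ and $c_\epsilon=\Xi^\top\epsilon/n$. We claim that, uniformly over sign vectors,
$$|c_\epsilon|^2\le\tfrac2\pi(1-\bar\epsilon^2)+o_P(1).\tag{8}$$
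The functions $|u^\top\xi+t|-|t|$, indexed by unit $u$ and $t\in[-\infty,\infty]$, depend continuously on a compact parameter and have envelope $|\xi|$. The uniform law of large numbers gives
$$u^\top c_\epsilon+t\bar\epsilon\le\frac1n\sum_i|u^\top\xi_i+t|=\sqrt{2/\pi}\,e^{-t^2/2}+t(2\Phi(t)-1)+o_P(1).$$
Choose $t$ with $2\Phi(t)-1=\bar\epsilon$; the cases $\bar\epsilon=\pm1$ are immediate. Comparing the Gaussian measure of a square with that of its circumscribed disc gives $\bar\epsilon^2\le1-e^{-t^2}$. This proves (8).

**Step 2: the case $k=O(n)$.** Here $\Lambda\to\infty$ forces $h\to1$, so only (3) can apply. By (7), $D(\mathbf 1)=O_P(\sigma^2)=o_P(1)$. By Lemma 1(i), the bound $\|G_1\|^2\le Cn$, and (8),
$$D(\epsilon)\ge c\,(1-2/\pi)(1-\bar\epsilon^2)-o_P(1).$$
Every minimizer therefore has $\bar\epsilon^2\to1$.

**Step 3: the case $k/n\to\infty$.** Both $\|kW^{-1}-I\|$ and $\|T-(I-P)\|$ are $O_P(\sqrt{n/k})$. Also $\sqrt{n/k}=o(h)$: this is clear if $h\ge1/2$, and otherwise $n/k\le3\sigma^2=3h^2/\Lambda$. Hence
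$$\|kK-\bar K\|=o_P(h).\tag{9}$$
Since $|b|\le\sigma=o(h)$, Lemma 1(iii) gives, uniformly in $\epsilon$,
$$1-kD(\epsilon)/n=h\bar\epsilon^2+c_\epsilon^\top H'c_\epsilon+o_P(h+\nu).$$
By (8), the main term is at most $h\bar\epsilon^2+\frac2\pi\nu(1-\bar\epsilon^2)$, up to the same error. The labeling $\mathbf 1$ attains $h$. The labeling $\operatorname{sign}(\Xi u)$, with $u$ a top eigenvector of $H'$, attains $\frac2\pi\nu$. Both conclusions follow. ∎

## A.4 Lemma 2 (the linear terms outside the critical window)

**Lemma 2.** *If $\rho=\infty$ and (3) holds, then*
$$\max_i\,k(K\mathbf 1)_i=1-h+\sigma\sqrt{2\ell}+o_P(h+\sigma\sqrt\ell).$$

*Proof.* By (6),
$$K\mathbf 1=OS^{-1/2}(I+\zeta^\top W^{-1}\zeta)\,y_{\mathbf 1}+W^{-1}a .$$
By (W1), $k(I+\zeta^\top W^{-1}\zeta)=pI+O_P(p/\sqrt k)$. So $k$ times the first term differs from $\bar K\mathbf 1$ by a vector of norm $O_P(\sigma)$. Lemma 1(iii) and $\nu\le2h$ give, uniformly in $i$,
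$$(\bar K\mathbf 1)_i=1-h-b^\top\xi_i+o_P(h+\sigma).$$
Given $\Xi$, the direction of $W^{-1}a$ is uniform in $V^\perp$. By (W2) and Lemma 1(ii), we may therefore write
$$kW^{-1}a=(1+o_P(1))\sqrt{\frac{(1-h)n}{k+1}}\ (I-P)g,$$
where $g\sim\mathcal N(0,I_n)$ is independent of $\Xi$ and $|Pg|=O_P(1)$. The variables
$$-b^\top\xi_i+\sqrt{(1-h)n/(k+1)}\;g_i$$
are independent $\mathcal N(0,\sigma^2)$. Their maximum is $(1+o_P(1))\sigma\sqrt{2\ell}$. ∎

## A.5 Lemma 3 (small balls inside the critical window)

For a direction $u$ and $\lambda>0$, define
$$q_\lambda(x)=\ell\,\|x\|_W^2-\sqrt{\ell/\lambda}\ \frac{\langle x,u\rangle_W}{\|u\|_W},\qquad\mathcal B_\lambda(u)=\{q_\lambda\le0\}.$$
This is a $\|\cdot\|_W$-ball of radius $(4\lambda\ell)^{-1/2}$, centred on the ray through $u$, with the origin on its boundary. The balls are nested and shrink as $\lambda$ increases. Put
$$\mathcal I(\lambda)=\max_{f\ge0}\Big\{\varphi_\rho(f)-\frac{f^2}{8\lambda}\Big\}.$$
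Then $\mathcal I$ is strictly increasing and $\mathcal I(\theta(\rho))=1$. Since $\varphi_\rho$ is convex and vanishes at $0$, replacing $f$ by $jf$ shows that
$$\mathcal I(j\lambda)\ge j\,\mathcal I(\lambda)\qquad(j\ge1).\tag{10}$$

**Lemma 3.** *Let $\rho<\infty$. Let $u$, $W$ and $g\sim\mathcal N(0,I/N)$ be independent. For fixed $\lambda$:*

*(i) $\Pr(q_\lambda(g)\le n^{-1/4}\mid W,u)\le n^{-\mathcal I(\lambda)+o_P(1)}$.*

*(ii) If $\mathcal I(\lambda)<1$, there is $\delta\in(0,1)$ such that whp $\Pr(q_\lambda(g)\le-\delta\mid W,u)\ge n^{-1+\delta}$.*

*Proof.* Take $u$ to be a fixed unit vector. For $t>0$, put $z=t\ell^2/N$ and define $f>0$ by $f(f+\rho)=t$.

**Step 1: the determinant.** We show that
$$\ell^{-1}\log\det(I+zW^{-1})\to2\varphi_\rho(f)\quad\text{in probability}.\tag{11}$$
For $k\ge2$, expand in principal minors and use (W1):
$$\mathbb E\det(I+zW^{-1})\le\sum_{j\ge0}\frac{(t\ell^2)^j\,(k-2)!}{j!\,(k+j-2)!}=e^{2\ell\varphi_\rho(f)+o(\ell)}.$$
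The last equality is Stirling's formula. The largest term has $j\sim f\ell$, and the terms decay geometrically beyond $2f\ell$. Markov's inequality gives the upper bound in (11).

For $k<2$, add two degrees of freedom to $W$. By interlacing, the determinant decreases by a factor at most $(1+z\operatorname{tr}W^{-1})^2$, which is $O_P(\ell^4)$ by (W3).

For the lower bound, Gaussian integration and (W1) give
$$\mathbb E\det(I+zW^{-1})^{-1/2}=\mathbb E\exp\Big(-\frac{z\chi_N^2}{2\chi^2_{k+1}}\Big)=e^{-\ell\varphi_\rho(f)+o(\ell)}.$$
Here $z\chi_N^2=(1+o(1))t\ell^2$ outside an event of probability $e^{-\sqrt n}$. Laplace's method, with $\chi^2_{k+1}=x\ell$, then gives the rate
$$\min_{x>0}\ \tfrac12\{t/x+x-\rho-\rho\log(x/\rho)\}=\varphi_\rho(f),$$
attained at $x=f+\rho$. The logarithmic term is read as $0$ when $\rho=0$. A second use of Markov's inequality proves (11).

**Step 2: the resolvent.** The left side of (11) is concave in $t$, so its derivative converges too. This gives
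$$\ell^{-1}z\operatorname{tr}(W+z)^{-1}\to f.$$
Given the spectrum, $Nz\,u^\top(W+z)^{-1}u$ has mean $z\operatorname{tr}(W+z)^{-1}$. Its variance is at most a constant times its mean, because the eigenvalues of $z(W+z)^{-1}$ lie in $[0,1]$. It therefore equals $f\ell+o_P(\ell)$.

**Step 3: the Laplace transform.** With $Y=\|u\|_W^{-2}$, Gaussian integration gives
$$\mathbb E\big[e^{-t\ell q_\lambda(g)/2}\mid W\big]=\det(I+zW^{-1})^{-1/2}\exp\Big\{\frac1{8\lambda}\Big(t\ell-\frac Y\ell\,Nz\,u^\top(W+z)^{-1}u\Big)\Big\}.$$
Now $Y/\ell\to\rho$ and $t-\rho f=f^2$. The logarithm, divided by $\ell$, therefore converges in probability to
$$\psi(t)=f^2/(8\lambda)-\varphi_\rho(f).$$
This function is convex and analytic on $(0,\infty)$. Its minimum is $-\mathcal I(\lambda)$, attained at some $t_\star>0$. Chernoff's bound at $t_\star$ proves (i).

For (ii), we use the usual Gärtner–Ellis change of measure. Take $t>t_\star$, so that $\psi'(t)>0$, and tilt the law of $g$ by $e^{-t\ell q_\lambda/2}$. Convergence of the transform near $t$ implies that $q_\lambda\to-2\psi'(t)$ in probability under the tilted law. Undoing the tilt gives
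$$\Pr\big(q_\lambda\le-\psi'(t)\mid W\big)\ge n^{\psi(t)-t\psi'(t)+o_P(1)} .$$
As $t\downarrow t_\star$, the exponent $\psi(t)-t\psi'(t)$ tends to $-\mathcal I(\lambda)>-1$. ∎

## A.6 Theorem 1 (recovery law)

**Step 1: competing sets.** For a nonempty $J\subseteq\{1,\dots,n\}$ of size $j$,
$$D(\mathbf 1-2\mathbf 1_J)-D(\mathbf 1)=4\Big[D(\mathbf 1_J)-\sum_{i\in J}(K\mathbf 1)_i\Big].\tag{12}$$
Call $J$ *competing* if (12) is nonpositive. When $\Lambda\to\infty$, Proposition 2 provides a deterministic $\delta_n\to0$ such that, to prove recovery, it suffices to exclude competing sets with $j\le\delta_nn$. We consider only such sets.

A union bound over $J$ shows that whp
$$|A^\top\mathbf 1_J|^2/n+|P\mathbf 1_J|^2\le Cj^2\log(en/j)/n=o(j).\tag{13}$$

**Step 2: failure when $\rho=\infty$.** Suppose $\limsup\Lambda/\ell<2$. By Lemma 2, whp some $i$ has $k(K\mathbf 1)_i\ge1+c\sigma\sqrt\ell$.

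The quantity $1/K_{ii}$ is the squared distance from row $i$ to the span of the other rows. Given those rows and $\xi_i$, it is noncentral $\chi^2_{k+1}$, so it stochastically dominates a central one. Hence whp
$$\max_i kK_{ii}\le1+C\sqrt{\ell/k}.$$
Finally, $k\sigma^2\to\infty$. Indeed, $k\sigma^2\ge n/4$ if $h\le1/2$, and $\sigma^2\ge1/(8\ell)$ otherwise. Thus (12) is negative for some singleton.

**Step 3: success when $k\ge cn$.** Suppose $\liminf\Lambda/\ell>2$. Lemma 2 gives $\max_ik(K\mathbf 1)_i\le1-ch$ whp. It suffices to show that $kD(\mathbf 1_J)\ge j(1-o(h))$ uniformly in $J$.

If $k/n\to\infty$, this follows from (9), (13) and $\|\hat H\|\le Ch$.

If $k\asymp n$, then $h\to1$. There are $e^{o(n)}$ sets $J$, so whp all their chi-square variables in Lemma 1(i) are at most $(1+o(1))k$. The bound then follows from (13).

**Step 4: reduction when $k=o(n)$.** Put $L=\|a\|_W^{-2}=Y/|a|^2$. By (7) and $|b|^2\le1-h$,
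$$D(\mathbf 1)=\frac{1+o_P(1)}{L},\qquad L=(1+o_P(1))\frac{Y}{(k+1)\sigma^2}.$$
Along subsequences, either $h\to1$ or $\sigma^{-2}\to0$. Thus $\sigma^{-2}=(1+o(1))\Lambda+o(1)$.

Since $Y\sim\chi^2_{k+1}$, the remaining cases of the theorem follow from two statements about a constant $\lambda'>0$:

- **(S)** If $\lambda'>\theta(\rho)$, then $\Pr(L\ge\lambda'\ell,\ \hat s\ne\pm s)\to0$.
- **(F)** If $\rho<\infty$ and $\lambda'<\theta(\rho)$, then $\Pr(L\le\lambda'\ell,\ \hat s=\pm s)\to0$.

For (S), we may assume $\Lambda\to\infty$, since $\Pr(L\ge\lambda'\ell)\to0$ along any subsequence on which $\Lambda$ is bounded. Steps 5–8 take place on the event $\{L\ge\lambda'\ell\}$.

**Step 5: large sets.** Consider $j\ell>C_0(k+1)$, where $C_0$ is a large constant. By Lemma 1(i) and (13),
$$D(\mathbf 1-2\mathbf 1_J)\ge(4-o(1))\,j/\chi_J',\qquad\chi'_J\sim\chi^2_{k+r+2}.$$
As $\lambda'>1/2$, we have $2<1+2\lambda'<4\lambda'$. For $C_0$ large, Gaussian concentration gives
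$$\Pr\big(\chi_J'>(1+2\lambda')j\ell\big)\le n^{-(1+c)j}.$$
A union bound shows that whp no such set is competing. If $\rho=0$, this covers every $J$ and proves (S).

**Step 6: geometry of small sets.** Now let $\rho>0$ and $j\ell\le C_0(k+1)$. Then $Y=(1+o_P(1))k$, and whp $|a|^2\le Ck/\ell$. Write
$$w_J=T\mathbf 1_J,\qquad v_J=\langle w_J,\hat a\rangle,\qquad\tau_J=|w_J-v_J\hat a| .$$
Whp, $|Tx-x|\le C|Px|$ for all $x$, and $\|\hat a\|_\infty\le C\sqrt{\ell/n}$. With (13), this gives
$$|v_J|\le Cj\sqrt{\ell/n},\qquad\tau_J^2=(1+o(1))\,j.\tag{14}$$
Also $|y_{\mathbf 1_J}|\le Cj\sqrt\ell/n$ and $|y_{\mathbf 1}|\le C\sqrt{k/(n\ell)}$, so their product is $o(j/n)$. By (6), a competing set must satisfy
$$\|a-2w_J\|_W^2\le\|a\|_W^2+j/n.\tag{15}$$

**Step 7: small sets when $\rho=\infty$.** Choose $2<\lambda_1<\lambda_2<\lambda'$ and put $c_J=|a|-2v_J$. By (14),
$$c_J^2\le k/(\lambda_2\ell),\qquad c_J^2-|a|^2=o(j).$$
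Apply (5) in the plane spanned by $a$ and $w_J$:
$$\|a-2w_J\|_W^2-\|a\|_W^2\ge\frac{4}{\chi_J}\Big[\tau_J^2\Big(1+\frac{\eta_J^2}Y\Big)-\frac{\tau_J|c_J|\,|\eta_J|\sqrt{\chi_J}}{Y}\Big]-o(j/k).\tag{16}$$
Let $\omega_J=(\sqrt{\chi_J}-\sqrt k)_+$. The variable $(\eta_J^2+\omega_J^2)^{1/2}$ has bounded mean and is distributed as a 1-Lipschitz function of a standard Gaussian vector. Concentration and a union bound give, whp,
$$\eta_J^2+\omega_J^2\le\lambda_1j\ell\quad\text{for all }J.$$
In particular, $\chi_J\le Ck$. By Cauchy–Schwarz,
$$|\eta_J|\sqrt{\chi_J}\le|\eta_J|\sqrt k+\omega_J|\eta_J|\le\sqrt{\lambda_1j\ell}\,\sqrt{k+\eta_J^2}.$$
The bracket in (16) is therefore at least $(1-\sqrt{\lambda_1/\lambda_2}-o(1))\,j$. So the right side of (16) is at least $cj/k$. This contradicts (15), because $k=o(n)$.

**Step 8: small sets when $0<\rho<\infty$.** Here $j$ is bounded. Choose $\lambda\in(\theta(\rho),\lambda')$.

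The law of $W$ is rotation invariant. We may therefore apply to all the $w_J$ one independent uniform rotation of $V^\perp$ fixing $a$. This leaves $L$ unchanged. Condition on everything except that rotation.

For each $J$, the direction of $w_J-v_J\hat a$ is now uniform in $a^\perp$. Realize it by projecting and normalizing $g\sim\mathcal N(0,I/N)$. By (14), outside an event of probability $e^{-n^c}$,
$$w_J=(1+o(1))\sqrt j\,g+v'\hat a,\qquad|v'|\le n^{-1/3}.$$
Inequality (15) places $w_J$ within $\|\cdot\|_W$-distance $\sqrt{j/n}$ of $\mathcal B_{L/\ell}(a)$. Since $\|\hat a\|_W\le1$ whp, it places $g$ within distance $2n^{-1/3}$ of $\mathcal B_{j\lambda}(a)$. Hence $q_{j\lambda}(g)\le n^{-1/4}$.

By Lemma 3(i) and (10), this has conditional probability at most $n^{-j\mathcal I(\lambda)+o_P(1)}$, with the same bound for every set of size $j$. There are at most $n^j$ such sets and $\mathcal I(\lambda)>1$. This proves (S).

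**Step 9: failure when $\rho<\infty$.** Let $\lambda'<\theta(\rho)$ and take $\delta$ from Lemma 3(ii). Put $n'=\lceil n^{1-\delta/2}\rceil$, $w_i=Te_i$, and
$$F=[\hat a,w_1,\dots,w_{n'}].$$
Whp, for all $x$ supported on the first $n'$ coordinates, both $|Tx-x|$ and $|\langle\hat a,x\rangle|$ are at most $C\sqrt{n'/n}\,|x|$. Thus $\|F^\top F-I\|\le Cn^{-\delta/4}$.

Let $\mathsf G=[g_0,\dots,g_{n'}]$ have fresh independent $\mathcal N(0,I/N)$ columns. Since $W$ is rotation invariant and independent of $F$, we may replace $F$ by
$$F'=\mathsf G(\mathsf G^\top\mathsf G)^{-1/2}(F^\top F)^{1/2}$$
without changing the conditional law of $F^\top W^{-1}F$.

Whp, every column of $F'-\mathsf G$ has norm at most $Cn^{-\delta/4}$. Each has a uniform direction, independent of $W$. A uniform unit vector has squared $\|\cdot\|_W$-norm at most $C\ell\operatorname{tr}W^{-1}/N$ with conditional probability $1-n^{-2}$. By (W3), all these columns have $\|\cdot\|_W$-norm at most $n^{-\delta/5}$ whp. Since $\|g_0\|_W^{-1}=O_P(\sqrt\ell)$, the centres of $\mathcal B_{\lambda'}(g_0)$ and $\mathcal B_{\lambda'}(a)$ are $O_P(n^{-\delta/5})$ apart.

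Given $W$ and $g_0$, the remaining $g_i$ are independent, and $n'n^{-1+\delta}\to\infty$. By Lemma 3(ii), whp some $g_i$ lies in $\mathcal B_{\lambda'}(g_0)$ at distance at least $c/\sqrt\ell$ from its boundary. Then $w_i$ lies in $\mathcal B_{\lambda'}(a)$ at depth at least $c/(2\sqrt\ell)$.

On $\{L\le\lambda'\ell\}$, this ball is contained in
$$\mathcal B_{L/\ell}(a)=\{w:\|a-2w\|_W\le\|a\|_W\}.$$
Hence $\|a-2w_i\|_W^2\le\|a\|_W^2-c^2/\ell$. Reversing one label changes the first term of (6) by $O(n^{-1/2})$. So $D(\mathbf 1-2e_i)<D(\mathbf 1)$, which proves (F). ∎

## A.7 Corollaries 1 and 2

Put $m=\mu^\top(\Gamma+\gamma I)^{-1}\mu\ge\alpha^2/\gamma$. By the Sherman–Morrison formula,
$$h=\frac m{1+m},\qquad b=\frac{B^\top(\Gamma+\gamma I)^{-1}\mu}{1+m}.$$
Condition (3) holds whenever $m\to\infty$ or $\Gamma=0$.

**Corollary 1.** In (a), $m=\alpha^2$ and $\Lambda\sim\alpha^2/n$. In (b), $m\to\infty$. Writing $\Gamma\mu=\lambda_0\mu$, we obtain
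$$\Lambda\sim\frac{|\mu|^2}{\lambda_0+(\lambda_0+\gamma)/(\gamma-1)}=\Big(1-\frac np\Big)\alpha^2 .$$
Part (c) uses the formula following (2). Theorem 1 gives all three claims.

**Corollary 2.** In both cases, recovery is exact whp by Theorem 1. Then $\hat u$ is proportional to a vector $\beta$ with $Z\beta=\mathbf 1$ and $|\beta|^2=D(\mathbf 1)$. Averaging the $n$ equations gives
$$|\mu^\top\beta-1|\le|G^\top\mathbf 1/n|\,|\beta|=O_P\big(\sqrt{\gamma D(\mathbf 1)}\big).$$
By (7), $D(\mathbf 1)$ is $(1+o_P(1))/\alpha^2$ in (a) and $(1+o_P(1))/\Lambda$ in (b). In both cases $\mu^\top\beta\to1$. The cosine of the angle is $\mu^\top\beta/(\alpha|\beta|)$, and the held-out error is $\Phi(-\mu^\top\beta/|\beta|)$. The claims follow. ∎
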